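# Expensive Commuting Divides a City on a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Mean-Field Game–Optimal Transport model of Camilli, Festa and Marzufero for workers and firms on a network, with a commuting cost of order $\lambda\,\mathrm{dist}^q$, and let $\lambda\to\infty$. We show that the network is cut in the limit. Every junction at which the two populations have different turning probabilities becomes impassable, however small the difference. If the city is initially mixed, these are the only junctions that close. If the viscosities also agree, the share of agents who ever reach such a junction has exact order $\lambda^{-1/(q+2)}\log\lambda$, and the limit is a one population game with state constraints. The results hold for all equilibria, and the rents need not be monotone or derive from a potential.

**2020 Mathematics Subject Classification.** 91A16; 49Q22; 35R02; 35B25; 60J60.

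## 1 Introduction

When travelling to work becomes expensive, homes and workplaces move together. In classical models of urban structure [9, 12] the outcome is a mixed city, where people live where they work. We show that on a road network the same force can also break the city into districts that exchange no population.

A dynamic model of the competition between workers and firms was proposed by Barilla, Carlier and Lasry [2]. It couples a two population Mean-Field Game with an Optimal Transport problem, whose dual variables are the wages. Camilli, Festa and Marzufero [5] formulated it on a network, proved existence and, for monotone rents, uniqueness, and compared several commuting costs numerically. Their model has a feature with no counterpart in [2]: at each junction, each population has its own probabilities of entering the adjacent edges.

We ask what these two sets of probabilities do when the commuting cost is multiplied by a large factor $\lambda$. Call a junction *discordant* if they differ there. Near it, workers are in excess on some edges and firms on others, so wages penalize each population on the edges it prefers. Both populations therefore find the junction costly, although wages are only transfers between them. We prove the following.

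* For arbitrary viscosities and initial distributions, discordant junctions close at all positive times. For an initially mixed city, all other junctions stay open (Theorem 3.1).
* For an initially mixed city with a common viscosity, we obtain matching upper and lower bounds for the commuting expense, for the density at the discordant junctions, and for the probability of reaching them. We also identify the limit of the laws of the trajectories in total variation (Theorem 4.2).

To our knowledge, this limit has not been studied before. We use the quadratic Hamiltonians and edge-independent viscosities of the experiments in [5]. With the bounded controls of the theoretical part of [5], our main inequality shows that commuting cannot be eliminated at any price (Remark 3.2).

Several ideas come from earlier work. The entropic formulation of quadratic games is taken from [2, 4]; see [10] for the Schrödinger problem on metric graphs. Our test wage is the classical bet between two agents with different priors [15]. That a prescribed potential $\varepsilon^{-2}w(x/\varepsilon)$ generically decouples a star graph is known from [7, 13]. Here the potential is an unknown of the problem, and the point is that the labour market always produces the decoupling. State constraints of the kind found in our limit are studied in [11, 14], where they are part of the data.

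Section 2 describes the model. Section 3 determines which junctions close, and Section 4 gives the sharp rates and the limit problem. Estimates for diffusions on networks, two constructions and an existence proof are collected in Appendix A.

## 2 The Model with Expensive Commuting

Let $\Gamma$ be a connected network of finitely many segments $\Gamma_\alpha$, $\alpha\in\mathcal A$, of lengths $\ell_\alpha$, meeting only at the vertices $\nu_j$. The edges adjacent to $\nu_j$ are indexed by $\mathcal A_j$. We write $d$ for the geodesic distance, $dx$ for arc length, and $\partial_\alpha v(\nu_j)$ for the derivative in the direction entering $\Gamma_\alpha$. We set $r_0=\frac15\min_\alpha\ell_\alpha$. The set $\mathcal M$ of probability measures on $\Gamma$ carries the Wasserstein distance $\mathbf d_1$.

**The Agents and the Labour Market.** Workers ($\iota=1$) and firms ($\iota=2$) move inside the edges according to $dX=u\,dt+\sqrt{2\mu^\iota}\,dB$ and pay the mobility cost $\rho^\iota u^2/2$, where $\mu^\iota,\rho^\iota>0$. At $\nu_j$ they enter $\Gamma_\alpha$ with probability $p^\iota_{j\alpha}>0$. The initial distributions $m_0^\iota$ belong to $L^2(\Gamma)\cap\mathcal M$. The rents $R^\iota[m_1,m_2](x)$ are continuous on $\mathcal M\times\mathcal M\times\Gamma$.

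Commuting costs $\lambda c(x,y)$, where $c$ is continuous and, for some $q>0$,
$$C^{-1}d(x,y)^q\le c(x,y)\le C\,d(x,y)^q. \tag{2.1}$$
This includes the costs $|x-y|^q$, $q\in\{\frac12,1,2\}$, used in [5]. We denote by $\mathcal C(m_1,m_2)$ the optimal transport cost for $c$, and we always write
$$\varepsilon=\lambda^{-1/(q+2)},\qquad \beta_\iota=2\mu^\iota\rho^\iota .$$
The positive constants $C,c_0$ may change from line to line. They depend neither on $\lambda$ nor on the solution considered.

**The Mean-Field Game–Optimal Transport System.** Problem $(\mathrm{MFGOT})_\lambda$ consists of the following conditions, for $\iota=1,2$.

(i) *Equations on the edges:*
$$-\partial_t\phi_\iota-\mu^\iota\partial^2\phi_\iota+\frac{|\partial\phi_\iota|^2}{2\rho^\iota}=R^\iota[m_1(t),m_2(t)]+\theta_\iota,\qquad \partial_tm_\iota-\mu^\iota\partial^2m_\iota-\frac{\partial(m_\iota\partial\phi_\iota)}{\rho^\iota}=0.$$

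(ii) *Transition conditions:* at each $\nu_j$, the function $\phi_\iota$ is continuous, $\sum_\alpha p^\iota_{j\alpha}\partial_\alpha\phi_\iota=0$, the total flux of $m_\iota$ vanishes, and $m_\iota|_{\Gamma_\alpha}/p^\iota_{j\alpha}$ does not depend on $\alpha\in\mathcal A_j$.

(iii) *Initial and terminal conditions:* $m_\iota(0)=m_0^\iota$ and $\phi_\iota(T)=0$.

(iv) *Labour market:* for a.e. $t$, we have $\theta_1(t,x)+\theta_2(t,y)\le\lambda c(x,y)$ for all $x,y$, and
$$\sum_\iota\int_\Gamma\theta_\iota m_\iota\,dx=\lambda\,\mathcal C(m_1(t),m_2(t)).$$

As in [1, 5], $\phi_\iota\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$, and $m_\iota\in L^2(0,T;H^1)\cap C([0,T];L^2)$ is a weak solution, the Sobolev spaces being taken edge by edge. The $\theta_\iota$ are bounded, Borel, and continuous in $x$. Solutions exist for every $\lambda$ (Proposition A.5).

**The Laws of the Trajectories.** Let $W^\iota_x$ be the law on $C([0,T];\Gamma)$ of the uncontrolled diffusion of population $\iota$ started at $x$, and let $W^\iota_m=\int W_x^\iota\,m(dx)$. For a law $Q$ on paths, $Q(t)$ is its marginal at time $t$, $Q[Y]$ is an expectation, and $Q[Y;E]=Q[Y1_E]$.

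We use the Itô formula of [8]. If $v(t,x)$ is continuous, and is $C^1$ with piecewise continuous $\partial^2v$ on each closed edge, then
$$v(t,X_t)-\int_0^t(\partial_s+\mu^\iota\partial^2)v\,ds-\sum_j\int_0^t\sum_{\alpha\in\mathcal A_j}p^\iota_{j\alpha}\partial_\alpha v(s,\nu_j)\,dL^j_s \tag{2.2}$$
is a $W^\iota_x$-martingale. The local time $L^j_t$ is the limit in $L^2$, as $h\to0$, of $\frac{\mu^\iota}{h}\int_0^t1_{\{d(X_s,\nu_j)\le h\}}ds$.

Fix a solution, and put $f_\iota(t,x)=R^\iota[m_1(t),m_2(t)](x)$ and $V_\iota=(f_\iota+\theta_\iota)/\beta_\iota$. The Hopf–Cole transform $\psi_\iota=e^{-\phi_\iota/\beta_\iota}$ solves $\partial_t\psi_\iota+\mu^\iota\partial^2\psi_\iota=V_\iota\psi_\iota$ with Kirchhoff conditions, and $m_\iota/\psi_\iota$ solves the adjoint problem. These linear problems have unique solutions (see [1]), given by the Feynman–Kac formula. Hence $m_\iota(t)=P^\iota(t)$, where
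$$P^\iota=\int_\Gamma\frac{\exp\big(-\int_0^TV_\iota(t,X_t)\,dt\big)}{\psi_\iota(0,x)}\,W^\iota_x\;m_0^\iota(x)\,dx \tag{2.3}$$
is the Markov law of the optimal trajectories.

Let $H(\cdot|\cdot)$ denote relative entropy, and set $\mathcal H(Q^\iota)=H(Q^\iota|W^\iota_{Q^\iota(0)})$, which is convex in $Q^\iota$. Suppose that $\mathcal H(Q^\iota)<\infty$, that $Y$ is bounded below, and that $Z(x)=W^\iota_x[e^Y]$ is bounded. Then the Gibbs identity holds:
$$\mathcal H(Q^\iota)=Q^\iota[Y]+H(Q^\iota|\Lambda)-\int\log Z\,dQ^\iota(0),\qquad \Lambda=\int\frac{e^YW^\iota_x}{Z(x)}\,Q^\iota(0)(dx). \tag{2.4}$$
For a pair $Q=(Q^1,Q^2)$, define the commuting expense and the total cost by
$$\mathcal B(Q)=\lambda\int_0^T\mathcal C(Q^1(t),Q^2(t))\,dt,$$
$$J_\lambda(Q)=\sum_\iota\Big(\beta_\iota\mathcal H(Q^\iota)+Q^\iota\Big[\int_0^Tf_\iota(t,X_t)\,dt\Big]\Big)+\mathcal B(Q).$$
The rents in $J_\lambda$ are frozen at their equilibrium values, so no potential structure is needed.

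**Proposition 2.1.** *The pair $P=(P^1,P^2)$ minimizes $J_\lambda$ among pairs with initial laws $m_0^1,m_0^2$. The same holds for its restriction to any interval $[t,T]$, with initial laws $m_1(t),m_2(t)$.*

*Proof.* By (2.3) and (2.4), $P^\iota$ minimizes $\beta_\iota\mathcal H(Q^\iota)+Q^\iota[\int_0^T(f_\iota+\theta_\iota)\,dt]$. By (iv), $\sum_\iota Q^\iota[\int_0^T\theta_\iota\,dt]\le\mathcal B(Q)$, with equality for $Q=P$. By the Markov property, the restriction of $P^\iota$ to $[t,T]$ again has the form (2.3). ∎

## 3 Closure of the Discordant Junctions

A vertex $\nu_j$ is *discordant* if $p^1_{j\alpha}\ne p^2_{j\alpha}$ for some $\alpha$, and *concordant* otherwise. We assume from now on that the set $\mathcal D$ of discordant vertices is not empty. The components of $\Gamma\setminus\mathcal D$ are called *districts*. Put
$$r(x)=d(x,\mathcal D),\qquad \tau=\inf\{t:X_t\in\mathcal D\},\qquad N_\varepsilon=\Big\{\min_{t\le T}r(X_t)\le\varepsilon\Big\},\qquad L_t=\sum_{\nu_j\in\mathcal D}L^j_t .$$
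Let $m_\iota(t,\mathcal D)$ be the sum of the traces $m_\iota|_{\Gamma_\alpha}(t,\nu_j)$ over $\nu_j\in\mathcal D$ and $\alpha\in\mathcal A_j$. Since the density in (2.3) is bounded, the description of the local time gives
$$P^\iota[L_T-L_t]=\mu^\iota\int_t^Tm_\iota(s,\mathcal D)\,ds. \tag{3.1}$$
We say that the city is *initially mixed* if $m^1_0=m_0^2=m_0$ and $0<\inf m_0\le\sup m_0<\infty$.

**Theorem 3.1.** *(a) Let $t_0\in(0,T)$. For $\lambda$ large, every solution of $(\mathrm{MFGOT})_\lambda$ satisfies, for $\iota=1,2$,*
$$\int_{t_0}^T\mathcal C(m_1,m_2)\,dt\le\frac C\lambda,\qquad \int_{t_0}^Tm_\iota(t,\mathcal D)\,dt\le C\varepsilon,$$
$$P^\iota\big(X_t\in\mathcal D\text{ for some }t\in[t_0,T]\big)\le\frac{C}{\log\lambda},$$
*where $C$ depends on $t_0$. In particular, the mass of each population in each district is constant on $[t_0,T]$ up to an error $C/\log\lambda$.*

*(b) If the city is initially mixed, (a) also holds with $t_0=0$. Moreover, let $\nu_j$ be concordant, let $\alpha\in\mathcal A_j$, and let $E$ be the event that the agent visits $\nu_j$ and then advances a distance $r_0$ into $\Gamma_\alpha$. Then $P^\iota(E)\ge c_0$ for $\iota=1,2$ and all large $\lambda$.*

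*Proof.* *The cost of a discordant junction.* A *profile* is a family $w=(w_{j\alpha})$ of continuous functions on $[0,1]$, indexed by $\nu_j\in\mathcal D$ and $\alpha\in\mathcal A_j$. For $\varepsilon\le r_0$, set $w^\varepsilon(x)=w_{j\alpha}(r(x)/\varepsilon)$ if $x\in\Gamma_\alpha$ and $0<d(x,\nu_j)\le\varepsilon$, and set $w^\varepsilon=0$ elsewhere. Define
$$\langle w\rangle^\iota_j=\frac1{\mu^\iota}\sum_{\alpha\in\mathcal A_j}p^\iota_{j\alpha}\int_0^1w_{j\alpha}(y)\,dy .$$
Two distinct probability vectors are linearly independent. We can therefore choose $v_{j\alpha}(y)=a_{j\alpha}\,y(1-y)$ so that the profiles $w_1=1-v$ and $w_2=1+v$ satisfy
$$\langle w_1\rangle_j^1=\langle w_2\rangle^2_j=-2\qquad\text{for all }\nu_j\in\mathcal D.$$
Set
$$A_\iota=\varepsilon^{-2}\int_0^Tw_\iota^\varepsilon(X_t)\,dt+\varepsilon^{-1}L_T .$$
This variable vanishes outside $N_\varepsilon$. By Proposition A.2 with $b=1$, there is $\eta_0>0$ such that
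$$\sup_xW_x^\iota[e^{\eta A_\iota};N_\varepsilon]\le C_\eta\,\varepsilon\qquad\text{for }0<\eta\le\eta_0. \tag{3.2}$$

We claim that, for some constant $C_1$,
$$\varepsilon^{-2}\big(w_1^\varepsilon(x)+w_2^\varepsilon(y)\big)\ge-C_1\lambda\,c(x,y)\qquad\text{for all }x,y\in\Gamma.$$
The sum $w_1^\varepsilon(x)+w_2^\varepsilon(y)$ vanishes if neither point lies in $\{0<r\le\varepsilon\}$. Otherwise it is at least $1-|v^\varepsilon(x)-v^\varepsilon(y)|$. Since $v^\varepsilon$ is bounded and $C/\varepsilon$-Lipschitz on $\Gamma$, the sum is nonnegative when $d(x,y)\le c_0\varepsilon$, and it is always at least $-C$. It is thus at least $-C(d(x,y)/\varepsilon)^q$, and the claim follows from (2.1).

Integrating the claim against an optimal plan at each time, we find for every pair $Q$ of finite entropy
$$\varepsilon^{-1}\sum_\iota Q^\iota[L_T]\le\sum_\iota Q^\iota[A_\iota]+C_1\mathcal B(Q). \tag{3.3}$$
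By (3.2) and (2.4) with $Y=\eta_0A_\iota$, this yields
$$\varepsilon^{-1}\sum_\iota Q^\iota[L_T]\le C\Big(1+\sum_\iota\mathcal H(Q^\iota)+\mathcal B(Q)\Big). \tag{3.4}$$

*Energy bound.* Define
$$e(t)=\sum_\iota\beta_\iota\mathcal H\big(P^\iota|_{[t,T]}\big)+\lambda\int_t^T\mathcal C(m_1,m_2)\,ds .$$
Since the $P^\iota$ are Markov, $e(t)-e(s)$ is the same expression computed on $[t,s]$. In particular $e$ is nonincreasing. Comparison with the uncontrolled diffusions gives $e(0)\le C\lambda$. We show that $e(t_0)\le C$ by Widman's hole-filling technique.

Write $\mathrm{Ent}(m)=\int_\Gamma m\log(|\Gamma|m)\,dx\ge0$. The rents are bounded, so Propositions 2.1 and A.4 give
$$e(s)\le C\big(1+\mathrm{Ent}(m_1(s))+\varepsilon\lambda\,\mathcal C(m_1(s),m_2(s))\big). \tag{3.5}$$
Let $h\ge\varepsilon$ and $t+h<T$. Choose $s\in[t+h/2,t+h]$ such that
$$\lambda\,\mathcal C(m_1(s),m_2(s))\le\frac2h\big(e(t)-e(t+h)\big).$$
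Let $\tilde m$ be the law at time $s$ of the uncontrolled workers started from $m_1(t)$ at time $t$. Then $\tilde m\le Ch^{-1/2}$ by Proposition A.1(a). Moreover $\beta_1H(m_1(s)|\tilde m)\le e(t)-e(s)$, since taking marginals decreases entropy. Hence
$$\mathrm{Ent}(m_1(s))\le C\big(1+|\log h|+e(t)-e(t+h)\big).$$
Inserting both bounds in (3.5) and using $e(t+h)\le e(s)$, we obtain
$$e(t+h)\le\vartheta\,e(t)+1+|\log h|,\qquad\vartheta=\frac{C}{C+1}<1 .$$
Apply this on the intervals $[t_0/(k+1),t_0/k]$, of length $h_k=t_0/(k(k+1))$, for $1\le k\le n=\lceil\log\lambda/|\log\vartheta|\rceil$. For $\lambda$ large, all these lengths exceed $\varepsilon$. Therefore
$$e(t_0)\le C\lambda\vartheta^n+\sum_{k\ge1}\vartheta^{k-1}(1+|\log h_k|)\le C .$$
If the city is initially mixed, Propositions 2.1 and A.3 give $e(0)\le C$ directly.

*Proof of (a).* The first estimate is contained in $e(t_0)\le C$. Inequality (3.4) on $[t_0,T]$ gives $P^\iota[L_T-L_{t_0}]\le C\varepsilon$, which is the second estimate by (3.1). It follows that $P^\iota(L_T-L_{t_0}>\sqrt\varepsilon)\le C\sqrt\varepsilon$.

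Let $E'$ be the event that $X$ visits $\mathcal D$ during $[t_0,T]$ and $L_T-L_{t_0}\le\sqrt\varepsilon$. By (A.1), its probability for the uncontrolled diffusion is at most $C\sqrt\varepsilon$. Identity (2.4) on $[t_0,T]$, with $Y=\frac12|\log\varepsilon|\,1_{E'}$, gives $\frac12|\log\varepsilon|\,P^\iota(E')\le C$. This proves the third estimate.

*Proof of (b).* The preceding step applies with $t_0=0$. For the second assertion, suppose that $P^1(E)\to0$ along a sequence of solutions with $\lambda\to\infty$. The case of $P^2$ is identical.

The entropies are bounded, so along a subsequence the densities of $P^\iota$ converge weakly in $L^1(W^\iota_{m_0})$. The limit laws $\bar P^1,\bar P^2$ have the same marginals $m(t)$ by (a), and $\bar P^1(E)=0$. For each $t$, the frozen rents converge uniformly in $x$ to $R^\iota[m(t),m(t)]$.

Let $\mathcal K$ be the convex set of pairs with initial law $m_0$, finite entropies, and equal marginals at all times. Since $\mathcal B=0$ on $\mathcal K$, Proposition 2.1 and lower semicontinuity show that $\bar P$ minimizes over $\mathcal K$ the functional
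$$\sum_\iota\Big(\beta_\iota\mathcal H(Q^\iota)+Q^\iota\Big[\int_0^TR^\iota[m(t),m(t)](X_t)\,dt\Big]\Big).$$

We construct $Q\in\mathcal K$ with $Q^1(E)>0$. On the ball $O=B(\nu_j,2r_0)$, let $\zeta=\cos(k\,d(\cdot,\nu_j))$ with $k=\pi/(4r_0)$. By (2.2),
$$e^{\mu^\iota k^2T}\,\frac{\zeta(X_T)}{\zeta(x)}\,1_{\{X\text{ stays in }O\}}\,W^\iota_x$$
is a Markov probability law for $x\in O$. As $\nu_j$ is concordant, both diffusions killed outside $O$ are symmetric for the same measure $p_{j\alpha}\,dx$. So the probability density $n$ proportional to $p_{j\alpha}\zeta^2$ is invariant for both transformed laws. Started from $n$, they have finite entropy and give positive probability to $E$. Write $m_0=an+(1-a)m'$ with $a>0$ small and $m'\in\mathcal M$ bounded. Mixing these laws with those of Proposition A.3 for $m'$ gives $Q$.

We conclude as in Csiszár [6]. Since $\bar P^1(E)=0$,
$$\mathcal H\big((1-s)\bar P^1+sQ^1\big)\le(1-s)\mathcal H(\bar P^1)+s\mathcal H(Q^1)+Q^1(E)\,s\log s .$$
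The other terms of the functional increase by at most $Cs$. For small $s>0$, this contradicts the minimality of $\bar P$. ∎

**Remark 3.2 (Bounded Controls).** Let the two populations use any feedback controls bounded by a constant $C_0$, from any initial distributions. Then
$$\int_0^T\mathcal C(m_1(t),m_2(t))\,dt\ge c_0>0,$$
with $c_0$ depending on $C_0$ but not otherwise on the controls.

Indeed, by Girsanov's theorem the laws $Q^\iota$ satisfy $\mathcal H(Q^\iota)\le C$ and $W[dW/dQ^\iota]\le C$, where $W=W^\iota_{m_0^\iota}$. By Proposition A.1(c) and (A.1), $W(L_T>h)\ge c_0$ for a small fixed $h$. The Cauchy–Schwarz inequality then gives $Q^\iota[L_T]\ge c_0$. Now (3.4), which holds for every $\varepsilon\le r_0$, reads
$$\frac{c_0}{\varepsilon}\le C+C\varepsilon^{-q-2}\int_0^T\mathcal C(m_1,m_2)\,dt,$$
and it suffices to fix $\varepsilon$ small.

## 4 Sharp Rates and the Limit Problem

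In this section we assume that
$$\mu^1=\mu^2=\mu,\quad\text{the city is initially mixed},\quad R^1,R^2\text{ are Lipschitz on }\mathcal M\times\mathcal M\times\Gamma. \tag{4.1}$$
The mobility costs and the rents of the two populations may still differ. Put $R=R^1+R^2$ and $\beta=\beta_1+\beta_2$.

The two uncontrolled diffusions now agree up to time $\tau$. Given continuous flows of measures $m_1,m_2$, the following objects therefore do not depend on $\iota$:
$$F=\exp\Big(-\frac1\beta\int_0^TR[m_1(t),m_2(t)](X_t)\,dt\Big),\qquad\psi(x)=W^\iota_x[F;\tau>T],$$
$$\Pi(m_1,m_2)=\int_\Gamma\frac{F\,1_{\{\tau>T\}}}{\psi(x)}\,W_x^\iota\;m_0(x)\,dx .$$

**Definition 4.1.** A flow $m\in C([0,T];\mathcal M)$ is an *equilibrium of the divided city* if it is the flow of marginals of $\Pi(m,m)$.

This is the Hopf–Cole form of the one population game whose value function solves
$$-\partial_t\phi-\mu\partial^2\phi+\frac{|\partial\phi|^2}{2(\rho^1+\rho^2)}=R[m,m],\qquad\phi(T)=0,$$
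with Kirchhoff conditions at the concordant vertices and the state constraint condition $\phi=+\infty$ on $[0,T)\times\mathcal D$.

We write $\|\cdot\|$ for the total variation norm, and $a\asymp b$ for $c_0b\le a\le Cb$.

**Theorem 4.2.** *Assume (4.1), and set $\omega=\varepsilon|\log\varepsilon|\asymp\lambda^{-1/(q+2)}\log\lambda$.*

*(a) For $\lambda$ large, every solution of $(\mathrm{MFGOT})_\lambda$ satisfies*
$$\sum_\iota P^\iota(\tau\le T)\asymp\omega,\qquad\lambda\int_0^T\mathcal C(m_1,m_2)\,dt\asymp\omega,\qquad\sum_\iota\int_0^Tm_\iota(t,\mathcal D)\,dt\asymp\varepsilon\omega .$$

*(b) Every sequence of solutions with $\lambda\to\infty$ has a subsequence along which both $P^1$ and $P^2$ converge in total variation to $\Pi(m,m)$, where $m$ is an equilibrium of the divided city.*

*(c) If $\int_\Gamma(R[n,n]-R[n',n'])\,d(n-n')\ge0$ for all $n,n'\in\mathcal M$, then this equilibrium is unique and $\|P^\iota-\Pi(m,m)\|\le C\sqrt\omega$.*

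*Proof.* Fix a solution, and let $F$ and $\psi$ be associated with its flows $m_1,m_2$. Then $F\asymp1$, and $\psi\asymp r$ by Proposition A.1(c). Hence there are constants $c_2,C_2$ such that, for every $a>0$ and all $\varepsilon$ small enough depending on $a$,
$$c_2\,a\,\omega\le\int_\Gamma\log\Big(1+\frac{a\varepsilon}{\psi}\Big)m_0\,dx\le C_2\,a\,\omega . \tag{4.2}$$

Put $J_\infty=-\beta\int_\Gamma m_0\log\psi\,dx$ and $g=(\beta_2f_1-\beta_1f_2)/\beta$. All pairs $Q$ below have initial law $m_0$ and finite entropies. We have
$$J_\lambda(Q)=\sum_\iota\beta_\iota\big(\mathcal H(Q^\iota)-Q^\iota[\log F]\big)+\mathcal B(Q)+\mathcal E(Q), \tag{4.3}$$
where $\mathcal E(Q)=\int_0^T\!\int_\Gamma g\,d(Q^1(t)-Q^2(t))\,dt$. The function $g$ is Lipschitz in $x$. Distinguishing whether or not $d\le\varepsilon^{1+1/q}$, we see that $d\le\varepsilon^{1+1/q}+C\varepsilon\lambda d^q$. Therefore
$$|\mathcal E(Q)|\le C\varepsilon^{1+1/q}+C\varepsilon\,\mathcal B(Q). \tag{4.4}$$

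*A lower bound for the cost.* Fix $\eta_1>0$ with $C_1\eta_1\le\frac14$ and $2\eta_1\le\eta_0\min_\iota\beta_\iota$. For $0<\eta\le\eta_1$ and a bounded random variable $Y$, set
$$Z_\iota(x)=W^\iota_x\big[Fe^{(\eta A_\iota+Y)/\beta_\iota}\big],$$
and let $\Lambda^\iota$ be the corresponding Gibbs law in (2.4). We insert (2.4) in (4.3) and use (3.3) and (4.4). For $\lambda$ large, this gives
$$
\begin{aligned}
J_\lambda(Q)-J_\infty\ge{}&\frac12\mathcal B(Q)+\sum_\iota\Big(Q^\iota\Big[\frac{\eta L_T}{\varepsilon}+Y\Big]+\beta_\iota H(Q^\iota|\Lambda^\iota)\Big)\\
&-\sum_\iota\beta_\iota\int_\Gamma m_0\log\frac{Z_\iota}{\psi}\,dx-C\varepsilon^{1+1/q}.
\end{aligned}\tag{4.5}
$$
Only the sup and Lipschitz bounds on $f_1,f_2$ were used. So (4.5) also holds for any larger value of $\lambda$, with the same frozen rents.

*An upper bound for the cost.* We build a competitor in which a few agents are allowed one brief passage through $\mathcal D$. Let $h=a\varepsilon$, with $a\in(0,1)$ to be fixed, and define
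$$\sigma=\inf\{t\ge\tau:r(X_t)=h\},\qquad E=\{\tau\le T/2,\ \sigma\le\tau+h^2,\ X_t\notin\mathcal D\text{ for }t\in[\sigma,T]\}.$$
The strong Markov property, Brownian scaling and Proposition A.1(c) give $W^1_x(E)\ge c_0h$.

On $E$, if $X_\tau=\nu_j$ and $X_\sigma\in\Gamma_\alpha$, put $\chi_\iota=b\,p^1_{j\alpha}/p^\iota_{j\alpha}$. The constant $b>0$ is fixed so small that $\chi_\iota\le\inf F$. Under $W^\iota_x$, given the path up to $\tau$, the exit edge is $\Gamma_\alpha$ with probability $p^\iota_{j\alpha}$. It is independent of $\sigma-\tau$, whose law does not depend on $\iota$. Consequently, the image of the measure $\chi_\iota1_EW_x^\iota$ under
$$X\longmapsto\big(\tau,\ \sigma,\ (X_t)_{t\notin(\tau,\sigma)}\big)$$
does not depend on $\iota$. Its mass $z(x)$ is at least $c_0h$. Define
$$Q^\iota=\int_\Gamma\frac{F1_{\{\tau>T\}}+\chi_\iota1_E}{\psi(x)+z(x)}\,W_x^\iota\;m_0(x)\,dx,\qquad\Delta=\int_\Gamma\log\Big(1+\frac z\psi\Big)m_0\,dx .$$
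Since $\chi_\iota\le F$ and $z/(\psi+z)\le\log(1+z/\psi)$, we have
$$\mathcal H(Q^\iota)-Q^\iota[\log F]\le-\int_\Gamma m_0\log(\psi+z)\,dx,\qquad Q^\iota(E)\le\Delta .$$
The laws $Q^1,Q^2$ can be coupled so that the two paths coincide, except on $E$ during $(\tau,\sigma)$. There they are at distance at most $2h$, for a time at most $h^2$. Hence
$$\mathcal B(Q)+|\mathcal E(Q)|\le C(\lambda h^{q+2}+h^2)\Delta=C(a^{q+2}+h^2)\Delta .$$
Fix $a$ so small that this is at most $\beta\Delta/2$. Proposition 2.1, (4.3) and (4.2) then give, for some $c_3>0$,
$$J_\lambda(P)\le J_\lambda(Q)\le J_\infty-\frac\beta2\Delta\le J_\infty-c_3\,\omega . \tag{4.6}$$

*Upper bounds in (a).* Take $Q=P$, $\eta=\eta_1$ and $Y=1_{N_\varepsilon}$ in (4.5). Outside $N_\varepsilon$ we have $A_\iota=Y=0$ and $\tau>T$. So (3.2) gives $Z_\iota\le\psi+C\varepsilon$. By (4.2) and (4.6),
$$\mathcal B(P)+\sum_\iota\Big(\varepsilon^{-1}P^\iota[L_T]+P^\iota(N_\varepsilon)+H(P^\iota|\Lambda^\iota)\Big)\le C\omega . \tag{4.7}$$
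In view of (3.1), this contains the three upper bounds.

*Lower bounds in (a).* Let $a\in(0,1)$. Apply (4.5) to $P$ with $\eta=\eta_1$ and $Y=0$, and with $\lambda$ replaced by $\lambda'=a^{-q-2}\lambda$, so that $\varepsilon$ is replaced by $a\varepsilon$. Then $Z_\iota\le\psi+Ca\varepsilon$. For $\lambda$ large, we obtain $J_{\lambda'}(P)\ge J_\infty-Ca\omega$, with $C$ independent of $a$. Choosing $a$ small and using (4.6),
$$(a^{-q-2}-1)\,\mathcal B(P)=J_{\lambda'}(P)-J_\lambda(P)\ge\frac{c_3}2\,\omega .$$

For the other two bounds, we return to $\lambda$ and take $Y=-K1_{\{L_T>s\varepsilon\}}$, with $K>0$ and $s\in(0,1)$. We split $Z_\iota$ according to three events.

* On $\{\tau>T\}$ we have $Y=0$, and convexity gives $e^{\eta A_\iota/\beta_\iota}\le1+\frac\eta{\eta_1}e^{\eta_1A_\iota/\beta_\iota}1_{N_\varepsilon}$. The contribution is at most $\psi+C\eta\varepsilon$, with $C$ independent of $\eta$.
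* The event $\{\tau\le T,\ L_T\le s\varepsilon\}$ has probability at most $Cs\varepsilon$ by (A.1). By (3.2) and the Cauchy–Schwarz inequality, it contributes at most $C_\eta\sqrt s\,\varepsilon$.
* The event $\{L_T>s\varepsilon\}$ contributes at most $C_\eta e^{-K/\beta_\iota}\varepsilon$, by (3.2).

Let $a'=c_3/(2\beta C_2)$. Choosing first $\eta$, and then $s$ and $K$, we get $Z_\iota\le\psi+a'\varepsilon$. Now (4.5), (4.6) and (4.2) yield
$$K\sum_\iota P^\iota(L_T>s\varepsilon)\ge\frac{c_3}2\,\omega-C\varepsilon^{1+1/q}.$$
For $\lambda$ large, this implies $\sum_\iota P^\iota(\tau\le T)\ge c_0\omega$ and $\sum_\iota P^\iota[L_T]\ge c_0\varepsilon\omega$.

*Proof of (b).* Write $\Pi=\Pi(m_1,m_2)$, and let $\Lambda^\iota$ be as in (4.7). For a fixed starting point $x$, the unnormalized measures defining $\Lambda^\iota$ and $\Pi$ agree outside $N_\varepsilon$. Both give mass at most $C\varepsilon$ to $N_\varepsilon$, by (3.2) and (A.1). Thus
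$$\|\Lambda^\iota-\Pi\|\le C\int_\Gamma\min\{1,\varepsilon/\psi\}\,m_0\,dx\le C\omega .$$
By (4.7) and Pinsker's inequality,
$$\|P^\iota-\Pi\|\le C\sqrt\omega,\qquad\iota=1,2. \tag{4.8}$$

All the laws $\Pi(\cdot,\cdot)$ are dominated by the finite measure $C\int r(x)^{-1}1_{\{\tau>T\}}W^1_x\,dx$. Their flows of marginals are therefore equicontinuous. Along a subsequence, the flow $n$ of $\Pi$ converges in $C([0,T];\mathcal M)$ to some $m$. By (4.8), so do $m_1$ and $m_2$. Then $F$ converges uniformly, and $\Pi\to\Pi(m,m)$ in total variation. Hence $m$ is the flow of $\Pi(m,m)$, and (b) follows from (4.8).

*Proof of (c).* Let $m$ be any equilibrium of the divided city, and put $\bar\Pi=\Pi(m,m)$. The laws $\Pi$ and $\bar\Pi$ have the same initial distribution. By the monotonicity and Lipschitz continuity of $R$, and by (4.8),
$$
\begin{aligned}
\beta\big(H(\Pi|\bar\Pi)+H(\bar\Pi|\Pi)\big)&=\int_0^T\!\!\int_\Gamma\big(R[m,m]-R[m_1,m_2]\big)\,d(n-m)\,dt\\
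&\le\int_0^T\!\!\int_\Gamma\big(R[n,n]-R[m_1,m_2]\big)\,d(n-m)\,dt\le C\sqrt\omega\,\|\Pi-\bar\Pi\| .
\end{aligned}
$$
Pinsker's inequality and (4.8) give $\|P^\iota-\bar\Pi\|\le C\sqrt\omega$. This holds for every equilibrium $m$, so letting $\lambda\to\infty$ proves uniqueness. ∎

**Remark 4.3.** For the square root, linear and quadratic costs of [5], the share of agents who reach a discordant junction has order $\lambda^{-2/5}\log\lambda$, $\lambda^{-1/3}\log\lambda$ and $\lambda^{-1/4}\log\lambda$, respectively. For generic turning probabilities, every vertex of degree at least two is discordant, and the districts are single streets.

## 5 Conclusions

Expensive commuting changes the effective topology of the city. Mobility costs, viscosities and rents may all differ between workers and firms without closing any junction of an initially mixed city. Any difference in the turning probabilities closes the junction where it occurs, through the wages alone.

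The sharp rates have been proved only under (4.1), and we do not claim that the logarithmic bound of Theorem 3.1 is optimal. Our constants also degenerate as $p^1_{j\alpha}-p^2_{j\alpha}\to0$. The regime in which this difference vanishes while $\lambda$ grows remains open.

## Appendix A

### A.1 Results for the Uncontrolled Diffusion

In this subsection we fix a population and drop the index $\iota$. The first proposition collects standard facts.

**Proposition A.1.** *(a) For $t\le T$, the law of $X_t$ under $W_x$ has density at most $Ct^{-1/2}$.*

*(b) There is $K$ such that, for small $\varepsilon$ and all $x$, the measure $W_x\big(X_{\varepsilon^2}\in\cdot\,,\ \sup_{t\le\varepsilon^2}d(X_t,x)<K\varepsilon\big)$ has density at least $c_0/\varepsilon$ on $B(x,3\varepsilon)$.*

*(c) We have $W_x(\tau>T)\asymp r(x)$ and $W_x(\tau\le T/2)\ge c_0$.*

*Proof.* A ball of radius $2r_0$ contains at most one vertex. Until it leaves the ball, $X$ is a Walsh Brownian motion on a star [3]. Its distance to the vertex is a reflected Brownian motion, and the edges of the excursions are chosen independently with probabilities $p_{j\alpha}$. The transition density from $(\alpha,x)$ to $(\alpha',y)$ is
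$$1_{\{\alpha=\alpha'\}}\big(g_t(x-y)-g_t(x+y)\big)+2p_{j\alpha'}\,g_t(x+y),$$
where $g_t$ is the centered Gaussian density of variance $2\mu t$. It lies between $c_0g_t(d)$ and $2g_t(d)$, where $d$ is the distance between the two points. Note also that $\sup_tg_t(a)\le1/a$.

For (a), fix $y$ and cut the path at its successive returns to $\bar B(y,r_0)$ after leaving $B(y,2r_0)$. The first piece contributes at most $2g_t(0)$ to the density on $B(y,r_0/2)$, and each later piece at most $4/r_0$. The expected number of pieces before time $T$ is bounded.

For (b), the strong Markov property shows that the density is at least $c_0g_{\varepsilon^2}(3\varepsilon)-2/((K-3)\varepsilon)$. It suffices to take $K$ large.

For (c), $r(X_t)$ is a Brownian motion while it lies in $(0,r_0)$. It leaves this interval through $r_0$ with probability $r(x)/r_0$, and its mean exit time is at most $Cr(x)$. From any point with $r\ge r_0$, the process avoids $\mathcal D$ up to time $T$ with probability at least $c_0$. This gives the first assertion. The second follows by iterating (b), with a small fixed $\varepsilon$, along a geodesic to $\mathcal D$. ∎

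The next estimate quantifies the decoupling effect of a weak potential whose mean is repulsive.

**Proposition A.2.** *Let $w$ be a profile and let $b\in\mathbb R$ satisfy $\langle w\rangle_j+b<0$ for all $\nu_j\in\mathcal D$. Set*
$$A_t=\varepsilon^{-2}\int_0^tw^\varepsilon(X_s)\,ds+\frac{bL_t}{\varepsilon}.$$
*There is $\eta_0>0$ such that $\sup_xW_x[e^{\eta A_T};N_\varepsilon]\le C_\eta\,\varepsilon$ for all $\eta\in(0,\eta_0]$ and $\varepsilon\in(0,r_0]$. In particular, taking $w=0$ and $b=-1$,*
$$\sup_xW_x\big(N_\varepsilon\cap\{L_T\le\varepsilon\}\big)\le C\varepsilon . \tag{A.1}$$

*Proof.* Choose $M>0$ such that $1+2/\mu+M(\langle w\rangle_j+b)\le0$ for all $\nu_j\in\mathcal D$. Define $\kappa=(\kappa_{j\alpha})$ by
$$\mu\kappa''=-Mw-2\ \text{ on }[0,1],\qquad\kappa(0)=0,\qquad\kappa'=0\ \text{ on }[1,\infty).$$
Then $\sum_\alpha p_{j\alpha}\kappa_{j\alpha}'(0)=M\langle w\rangle_j+2/\mu$. Fix $S\ge\max\{\|\kappa'\|_\infty,1/\mu\}$. Take $\eta_0$ such that $M/\eta_0\ge1+\|\kappa\|_\infty$ and $\eta_0\|w\|_\infty(2+\|\kappa\|_\infty)\le1$.

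Write $s=T-t+S\varepsilon^2$ and $y=r/\varepsilon$. The functions
$$G=(\pi\mu s)^{-1/2}e^{-r^2/(4\mu s)},\qquad\Phi=\int_0^rG\,dr'$$
are annihilated by $\mathcal L=\partial_t+\mu\partial_r^2$. Let $\xi(r)\in[0,1]$ be a smooth cutoff, equal to $1$ on $[0,r_0]$ and to $0$ beyond $2r_0$. Our barrier is the continuous function
$$U=\xi\,\Big(\Phi+\varepsilon\Big(\frac M\eta+\kappa(y)\Big)G\Big)+1-\xi .$$

For $0<r<\varepsilon$ we have $0\le\Phi/(\varepsilon G)\le e^{1/(4\mu S)}\le2$, and a direct computation gives
$$\mathcal LU+\eta\varepsilon^{-2}w^\varepsilon U=\frac G\varepsilon\Big(-2+\eta w\Big(\kappa+\frac\Phi{\varepsilon G}\Big)-\frac{\varepsilon^2}{s}\,y\kappa'\Big)\le0 .$$
For $\varepsilon<r<r_0$ we have $\mathcal LU=0$. For $r\ge r_0$ we have $|\mathcal LU|\le C_\eta$ and $U\ge c_0$. Near the concordant vertices, $U=1$. At $\nu_j\in\mathcal D$,
$$\sum_\alpha p_{j\alpha}\partial_\alpha U+\frac{\eta b}\varepsilon U=G\,\Big(1+\frac2\mu+M(\langle w\rangle_j+b)\Big)\le0 .$$
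By (2.2), $e^{\eta A_t-C_\eta t}U(t,X_t)$ is a nonnegative supermartingale.

Let $\tau_\varepsilon$ be the first time at which $r(X_t)\le\varepsilon$, so that $A_{\tau_\varepsilon}=0$. We have $U(T,\cdot)\ge c_0$ on $\Gamma$, and $U\le C_\eta\varepsilon G$ on $\{r\le\varepsilon\}$. Optional stopping yields
$$W_x[e^{\eta A_T};N_\varepsilon]\le C_\eta W_x[U(\tau_\varepsilon,X_{\tau_\varepsilon});N_\varepsilon]\le C_\eta\,\varepsilon\,W_x\big[(\xi G)(\tau_\varepsilon\wedge T,X_{\tau_\varepsilon\wedge T})\big].$$
Finally, $\xi G$ has zero derivative at the vertices, $|\mathcal L(\xi G)|\le C$, and $\xi G\le(\pi\mu T)^{-1/2}$ at $t=0$. By (2.2), the last expectation is at most $C$. ∎

### A.2 Construction of Trajectories with Little Commuting

**Proposition A.3.** *Let $m\in\mathcal M$ have a bounded density. There are laws $Q^1,Q^2$ on $[0,T]$, with initial law $m$ and equal marginals at all times, such that $\mathcal H(Q^\iota)\le C(1+\mathrm{Ent}(m))$.*

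*Proof.* Conditioning $m$ on the edges increases its average entropy by at most $\log\#\mathcal A$. By convexity of $\mathcal H$, we may therefore assume that $m$ is carried by one edge $(0,\ell)$.

Put $k=\pi/\ell$ and $\varpi=\frac2\ell\sin^2kx$. Let $n=h\varpi$, where $\varpi\,\partial_th=\partial(\varpi\,\partial h)$ and $n(0)=m$. This is the radial heat equation on a three-dimensional sphere, so $h$ is smooth and positive on $[0,\ell]$ for $t>0$. Entropy dissipation and the integrability of $\varpi^{-1/4}$ give
$$\int_0^T\!\!\int n\,|\partial\log h|^2\le\int m\log\frac m\varpi\le C(1+\mathrm{Ent}(m)).$$
An integration by parts gives $\int n|\partial\log n|^2=\int n|\partial\log h|^2+4k^2$. Extended by zero, $n$ solves on $\mathbb R$
$$\partial_tn=\mu^\iota\partial^2n-\partial(nu_\iota),\qquad u_\iota=\mu^\iota\partial\log n-\partial\log h,$$
and $\iint u_\iota^2\,n\le C(1+\mathrm{Ent}(m))$.

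By the superposition principle [16, Theorem 2.5], a weakly continuous probability solution of this equation with $\iint|u_\iota|\,n<\infty$ is the flow of marginals of a weak solution of $dX=u_\iota\,dt+\sqrt{2\mu^\iota}\,dB$. Let $Q^\iota$ be its law. By Girsanov's theorem, its entropy relative to the driftless motion on $\mathbb R$ is at most $(4\mu^\iota)^{-1}\iint u_\iota^2\,n$.

The paths stay in $[0,\ell]$, so by absolute continuity they never touch the endpoints. On such paths the driftless law coincides with $W^\iota_m$, which proves the bound. ∎

**Proposition A.4.** *Let $m_1,m_2\in\mathcal M$ with $\mathrm{Ent}(m_1)<\infty$, and let $\lambda$ be large. There is a pair $Q$ on $[0,T]$ with initial laws $m_1,m_2$ such that*
$$\sum_\iota\mathcal H(Q^\iota)+\mathcal B(Q)\le C\big(1+\mathrm{Ent}(m_1)+\varepsilon\lambda\,\mathcal C(m_1,m_2)\big).$$
*By restriction, the same bound holds on shorter intervals.*

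*Proof.* Partition the edges into intervals of length between $\varepsilon/2$ and $\varepsilon$. Let $\mathsf u_x$ be the uniform law on the interval containing $x$. For $x,y\in\Gamma$, put $n(x,y)=1+\lfloor d(x,y)/\varepsilon\rfloor$.

Let $z\in\{x,y\}$ and $n=n(x,y)$. Join $z$ to $x$ by $n$ steps of length at most $\varepsilon$, and apply Proposition A.1(b) at each step. For either population,
$$W^\iota_z\Big(X_{n\varepsilon^2}\in\cdot\,,\ \sup_{t\le n\varepsilon^2}d(X_t,z)\le Kn\varepsilon\Big)\ge c_0^{\,n}\,\mathsf u_x .$$
We restrict $W^\iota_z$ to this event and reweight it by a function of the endpoint. The result is a law on $[0,n\varepsilon^2]$ with entropy at most $Cn$ and final distribution exactly $\mathsf u_x$.

Let $\gamma$ be an optimal plan for $\mathcal C(m_1,m_2)$. Decompose it as $\gamma=\sum_na_n\gamma_n$, where $\gamma_n$ is $\gamma$ conditioned on $n(x,y)=n$. In group $n$, the worker at $x$ and the firm at $y$ first follow the laws just built. At time $n\varepsilon^2$, both populations of the group have the bounded density $\bar m_n=\int\mathsf u_x\,d\gamma_n$. They then follow the laws of Proposition A.3. Let $Q$ be the mixture of the groups, restricted to $[0,T]$.

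The density $\bar m=\sum_n a_n\bar m_n$ is the average of $m_1$ over the intervals, so $\mathrm{Ent}(\bar m)\le\mathrm{Ent}(m_1)$. Since $a_n\bar m_n\le\bar m$ and $\sum_{n\ge1}e^{-n}\le1$,
$$\sum_na_n\mathrm{Ent}(\bar m_n)\le\mathrm{Ent}(m_1)+\sum_na_n\log\frac1{a_n}\le\mathrm{Ent}(m_1)+\sum_nna_n .$$
Convexity and the chain rule for entropy give $\mathcal H(Q^\iota)\le C(\mathrm{Ent}(m_1)+\sum_nna_n)$.

In group $n$, we match each worker with its original firm until time $n\varepsilon^2$. Their distance is at most $Cn\varepsilon$ during this period, and afterwards no commuting is needed. Hence
$$\mathcal B(Q)\le C\lambda\sum_na_n\,n\varepsilon^2(n\varepsilon)^q=C\sum_na_nn^{q+1}.$$
Finally, since $\Gamma$ is bounded,
$$\sum_na_nn^{q+1}\le C+C\varepsilon^{-q-1}\int d^{\,q}\,d\gamma\le C+C\varepsilon\lambda\,\mathcal C(m_1,m_2).\qquad∎$$

### A.3 Existence of Solutions

The existence theorem of [5] does not cover quadratic Hamiltonians, so we include a short argument.

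**Proposition A.5.** *Problem $(\mathrm{MFGOT})_\lambda$ has a solution for every $\lambda>0$.*

*Proof.* Let $\Theta$ be the set of pairs $(\theta_1,\theta_2)$ bounded by $\lambda\|c\|_\infty$ which, for a.e. $t$, have in $x$ the modulus of continuity of $\lambda c$ and satisfy the inequality in (iv). It is convex and weakly-$*$ compact in $L^\infty$.

For any flows $m=(m_1,m_2)$ and any $\theta\in\Theta$, the laws (2.3) are bounded by $MW^\iota_{m_0^\iota}$, with $M=M(\lambda)$. Let $\mathcal X$ be the set of pairs of marginal flows of probability laws satisfying this bound. It is convex and compact in $C([0,T];\mathcal M)^2$.

To $(m,\theta)\in\mathcal X\times\Theta$ we associate the pairs $(m',\theta')$, where $m'$ is given by the marginals of (2.3) and $\theta'$ maximizes $\sum_\iota\iint\theta'_\iota m_\iota$ over $\Theta$. This maximum equals $\lambda\int_0^T\mathcal C(m_1,m_2)\,dt$, as one sees by using Kantorovich potentials that are piecewise constant in time.

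By equicontinuity in $x$, weak-$*$ convergence in $\Theta$ implies convergence of $\int_0^T\theta_\iota(t,X_t)\,dt$ along every continuous path. It also makes $\iint\theta_\iota m_\iota$ jointly continuous. The correspondence thus has a closed graph and nonempty convex values, and the Kakutani–Fan–Glicksberg theorem gives a fixed point. This point satisfies (iv), and inverting the Hopf–Cole transform gives (i)–(iii). ∎
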